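\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\dk}{d_{\rm Kol}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\nb}{\bar n}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{The Exact Rate of the Null Approximation for the\\ Mean Variance Test with Any Number of Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The mean variance (MV) test of independence between a continuous variable and a categorical one is calibrated by a weighted chi-square law when the number of classes is fixed, and by a normal law when it grows. Cui and Zhong proved the normal limit under a condition that allows $o(n^{1/3})$ classes. We find the exact order of the error of both approximations for every number $R$ of classes and all class sizes. First, the Kolmogorov error of the weighted chi-square law lies between two absolute multiples of $1/\nb$, where $\nb$ is the harmonic mean of the class sizes. The error of the normal law has exact order $R^{-1/2}+1/\nb$. Second, using the exact mean and variance reduces the error of the weighted chi-square law to $C/(\nb\sqrt{\min(R,n-R)})$, even if most classes contain one observation. Third, for randomly sampled classes we give a necessary and sufficient condition on the class probabilities for the original calibration to be valid. With equally likely classes, the threshold is about $2n/\log n$ classes.
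\end{abstract}

\section{Introduction}

Many studies ask whether a continuous measurement depends on a class label. Labels such as genotypes, diagnoses or occupations may have many classes, some of them rare. A test for such data needs a null approximation whose accuracy is known when the classes are numerous and unbalanced.

Cui and Zhong (2018) proposed a rank statistic $T_n$ for this problem, based on the mean variance (MV) index of Cui, Li and Zhong (2015). Their Theorem 3.1 states that, under independence and for a fixed number $K$ of classes,
\begin{equation}\label{Q}
T_n\overset{d}{\longrightarrow}Q_K:=\sum_{j=1}^\infty\frac{\chi_j^2(K-1)}{\pi^2j^2},
\end{equation}
where the chi-square variables are independent. This limit goes back to the multi-sample Cram\'er--von Mises test of Kiefer (1959), and it is also used for the dependence measure of Yin (2026). Theorem 3.4 of Cui and Zhong (2018) states that
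\begin{equation}\label{CZ}
\frac{T_n-(K-1)/6}{\sqrt{(K-1)/45}}\overset{d}{\longrightarrow}N(0,1)
\end{equation}
if $K\to\infty$ and the class probabilities satisfy $\sqrt K/\min_rp_r=o(\sqrt n)$. This condition forces $K=o(n^{1/3})$. Neither theorem gives a rate.

For classes of equal size, $T_n$ is an affine function of the sliced statistic of Zhang, Chen and Zhu (2022), who proved asymptotic normality for a wide range of slice numbers. The rate $O(1/n)$ is classical for the one-sample Cram\'er--von Mises statistic (G\"otze, 1979; Bentkus and Zitikis, 1988) and for degenerate $U$-statistics of degree two with enough nonzero eigenvalues (Bentkus and G\"otze, 1999). Liu, Liu, Shao, Shi and Xu (2026) obtained the rate $n^{-1/2}$ for a fixed degenerate kernel of any degree and spectral rank at least three. Normal approximation of double-indexed permutation statistics, of which $T_n$ is one, was studied by Zhao, Bai, Chao and Liang (1997) and by Liu, Shao and Xu (2026). Gaunt and Reinert (2021) bounded the chi-square error of Friedman's statistic with explicit dependence on the number of treatments. We know of no earlier bound for $T_n$ that is uniform in the number and the sizes of the classes.

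This paper gives such bounds, with absolute constants. Let $R$ be the number of observed classes and $\nb$ the harmonic mean of their sizes. (1) After $T_n$ is adjusted to its exact mean and variance, the weighted chi-square law has error at most $C/(\nb\sqrt{\min(R,n-R)})$. (2) Without the adjustment its error has exact order $1/\nb$, and the error of the normal law has exact order $R^{-1/2}+1/\nb$. (3) The sufficient conditions for (\ref{Q}) and (\ref{CZ}) are replaced by one condition that is necessary and sufficient.

Section 2 defines the statistic and gives its first two moments. Section 3 contains the theorems, Section 4 some numerical values, and Section 5 a discussion. All proofs are in the Appendix.

\section{Mean Variance Statistic}

Let $X$ have a continuous distribution function $F$, and let $Y$ take $K\ge2$ values with positive probabilities $p_1,\dots,p_K$. In a random sample $(X_i,Y_i)$, $i=1,\dots,n$, suppose that $R$ classes occur, with sizes $n_1,\dots,n_R\ge1$. Let $\hat F$ be the empirical distribution function of all the $X_i$, and $\hat F_r$ that of the $X_i$ in class $r$. The MV statistic is
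\[
T_n=\sum_{r=1}^R\sum_{i=1}^n\frac{n_r}{n}\left[\hat F_r(X_i)-\hat F(X_i)\right]^2 .
\]
We assume throughout that $X$ and $Y$ are independent. Except in Theorem \ref{t4}, all distributions are conditional on $Y_1,\dots,Y_n$, so the results also cover the $R$-sample problem with fixed sample sizes. Put
\[
H=\sum_{r=1}^R\frac1{n_r},\qquad \nb=\frac RH,\qquad \mu_0=EQ_R=\frac{R-1}6,\qquad \sigma_0^2=\Var Q_R=\frac{R-1}{45}.
\]

\begin{lem}\label{mom}
The mean and variance of $T_n$ are
\[
\mu=\frac{(R-1)(n+1)}{6n},\qquad
\sigma^2=\frac{n+1}{n^2}\left\{\frac{(R-1)(n-R)}{45}-\frac{nH-R^2}{60}\right\}.
\]
If $R\ge2$, then $H/4\le 45(\sigma_0^2-\sigma^2)\le H$.
\end{lem}

\noindent{\sc Remark:} For $R=2$ these are the moments found by Anderson (1962), who also proposed adjusting the statistic by them. Scholz and Stephens (1987) made a similar adjustment for the multi-sample Anderson--Darling statistic. If $R=1$ or $R=n$, then $T_n$ is constant.

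\section{Main Results}

We write $\dk(V,W)=\sup_y|P(V\le y)-P(W\le y)|$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line. For $2\le R\le n-1$ let $Z=(T_n-\mu)/\sigma$, and for $R\ge2$ let $Z_0=(Q_R-\mu_0)/\sigma_0$.

\subsection{Approximation with the Exact Mean and Variance}

The first theorem covers every design in which $T_n$ is not constant.

\begin{thm}\label{t1}
For all $2\le R\le n-1$ and all class sizes,
\[
\dk(Z,Z_0)\le\frac{C}{\nb\sqrt{\min(R,n-R)}} .
\]
\end{thm}

To use it, reject independence when $\mu_0+\sigma_0Z$ exceeds the upper $\alpha$ quantile of $Q_R$. The size of this test differs from $\alpha$ by at most the bound above. For classes of comparable size and $R\le n/2$, the bound is $C\sqrt R/n$. It moves from order $1/n$ for fixed $R$ to order $n^{-1/2}$ for classes of bounded size, so one calibration serves in all of these regimes.

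\subsection{Exact Rate for the Original Statistic}

Without the adjustment, the harmonic mean alone determines the order of the error.

\begin{thm}\label{t2}
For all $R\ge2$ and all class sizes,
\[
\frac c{\nb}\le \dk(T_n,Q_R)\le\frac C{\nb}.
\]
If $R\to\infty$ and $\nb\to\infty$, then
\[
\dk(T_n,Q_R)=\frac{1+o(1)}{8\sqrt{2\pi e}}\left(\frac3{\nb}+\frac Rn\right).
\]
\end{thm}

Thus the approximation is consistent if and only if $\nb\to\infty$. The smallest class need not grow. For example, $o(R)$ classes may consist of a single observation.

\subsection{Normal Approximation when $R$ is Diverging}

Let $\mathcal N$ be a standard normal variable, with distribution function $\Phi$.

\begin{thm}\label{t3}
{\rm(i)} For all $R\ge2$ and all class sizes,
\[
c\left(\frac1{\sqrt R}+\frac1{\nb}\right)\le\dk\left(\frac{T_n-\mu_0}{\sigma_0},\,\mathcal N\right)\le C\left(\frac1{\sqrt R}+\frac1{\nb}\right).
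\]
{\rm(ii)} For $2\le R\le n-1$ we have $\dk(Z,\mathcal N)\le C/\sqrt{\min(R,n-R)}$. Along any sequence of such designs, $Z\overset d\to\mathcal N$ if and only if $\min(R,n-R)\to\infty$.
\end{thm}

\subsection{Randomly Sampled Classes}

We now return to the setting of (\ref{Q}) and (\ref{CZ}). The labels are random, and the calibration uses the number $K$ of classes in the population. Both $K$ and the $p_r$ may depend on $n$ in any way.

\begin{thm}\label{t4}
Let
\[
\delta_n=\frac1K\sum_{r=1}^K\frac1{1+np_r}+\frac1{\sqrt K}\sum_{r=1}^K(1-p_r)^n .
\]
For the unconditional law of $T_n$ we have $\dk(T_n,Q_K)\le C\delta_n$, and $\dk(T_n,Q_K)\to0$ if and only if $\delta_n\to0$. If $K\to\infty$, then {\rm(\ref{CZ})} holds if and only if $\delta_n\to0$.
\end{thm}

For fixed $K$ and $p_r$ this adds the rate $O(1/n)$ to (\ref{Q}). If $p_r=1/K$, then $\delta_n\to0$ is equivalent to
\[
n/K-\tfrac12\log K\to\infty .
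\]
This holds for $K\le2n/\log n$ and fails for $K\ge\gamma n/\log n$ with $\gamma>2$. The logarithm is caused by empty classes, and it disappears if $Q_R$ is used in place of $Q_K$.

\section{Numerical Illustration}

The following values come from the formulas above, not from simulation.

\textbf{Example 1.} Let $n=200$ and $R=20$. With equal classes, $\nb=10$ and $\sigma^2/\sigma_0^2=0.90$. With ten classes of size $2$ and ten of size $18$, $\nb=3.6$ and $\sigma^2/\sigma_0^2=0.76$.

\textbf{Example 2.} Let all classes have size $k\ge2$ and let $R\to\infty$. Then $\sigma^2/\sigma_0^2\to1-1/k$ and $(\mu-\mu_0)/\sigma_0\to0$. By Theorem \ref{t3}(ii), the original test at nominal level $0.05$ has limiting size $1-\Phi(1.645/\sqrt{1-1/k})$. This is $0.010$, $0.033$ and $0.041$ for $k=2$, $5$ and $10$. The adjusted test has limiting size $0.05$.

\section{Discussions}

We have determined, up to absolute constants, the error of the two standard calibrations of the MV test, and shown that an explicit adjustment improves on both. Two questions remain. We do not prove a lower bound matching Theorem \ref{t1}. Also, our bounds concern absolute error, whereas Bonferroni selection among very many predictors calls for relative error bounds in the tail.

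\appendix
\section{Appendix: Proofs of Theorems}

The proof compares characteristic functions through a differential equation, as in Tikhomirov (1980). It uses a cumulant expansion of the type in Barbour (1986) and Khorunzhy, Khoruzhenko and Pastur (1996). Odd-order terms are removed by a second use of Stein's identity, an idea also found in Gaunt, Pickett and Reinert (2017). The mixed difference in Lemma \ref{decay} is a rank version of the symmetrization of G\"otze (1979).

We assume $2\le R\le n-1$ unless stated otherwise. Put
\[
\theta=\frac{R-1}{n-1},\qquad \nu=(R-1)(1-\theta)=(n-R)\theta,\qquad \eps=\frac1{\nb\sqrt\nu}.
\]
Since $H\ge R^2/n$, we have
\begin{equation}\label{basic}
\tfrac12\le\tfrac12\min(R-1,n-R)\le\nu\le\min(R-1,n-R),\quad \theta\le\frac Rn\le\frac1{\nb},\quad \frac1n\le\eps\le\frac{\sqrt2}{\nb}.
\end{equation}
Let $n(i)$ be the size of the class of observation $i$. Define the $n\times n$ matrices
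\[
P_{ij}=\frac{1\{Y_i=Y_j\}}{n(i)},\qquad A=P-\frac{\mathbf 1\mathbf 1'}n,\qquad J=I-\frac{\mathbf 1\mathbf 1'}n,\qquad B=A-\theta J.
\]
Then $B=(1-\theta)A-\theta(I-P)$, where $A$ and $I-P$ are orthogonal projections with orthogonal ranges, of ranks $R-1$ and $n-R$. Hence $B\mathbf 1=0$, $\tr B=0$ and $\tr B^2=\nu$. Also $B_{ii}=1/n(i)-R/n$, so $\beta:=\sum_iB_{ii}^2=H-R^2/n$.

The variables $U_i=F(X_i)$ are independent and uniform. Their rank vector $\Pi$ is a uniform permutation, independent of the order statistics. Let $v_k=(1\{\Pi_i\le k\})_{i\le n}$ and $G_k=v_k'Bv_k$. By definition $T_n=n^{-1}\sum_kv_k'Av_k$, and $n^{-1}\sum_kv_k'Jv_k=(n^2-1)/(6n)$. With $\mu$ given by the formula in Lemma \ref{mom}, it follows that
\begin{equation}\label{S}
S:=\frac{n(T_n-\mu)}{n+1}=\frac1{n+1}\sum_{k=0}^nG_k=\text{const}-\frac1{n+1}\sum_{i<j}P_{ij}|\Pi_i-\Pi_j| .
\end{equation}
The last step uses $v'Bv=-\sum_{i<j}B_{ij}(v_i-v_j)^2$ and $B_{ij}=P_{ij}-(1-\theta)/n$ for $i\ne j$.

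Let $\xi_i(y)=1\{U_i\le y\}-y$, an element of $\mathcal H=L^2[0,1]$ of norm at most one. It is centered, and its covariance operator $\Lambda$ has eigenvalues $\lambda_j=(\pi j)^{-2}$, so $\tr\Lambda^2=1/90$. Since $\|\xi_i\|^2=1/3-U_i+U_i^2$, we have $\Var\|\xi_i\|^2=1/180$. Put
\[
q=q(\xi)=\sum_{i,j}B_{ij}\ip{\xi_i}{\xi_j},\qquad \Gamma=q-S,\qquad s^2=\Var S,\qquad s_1^2=\Var q .
\]

\begin{lem}\label{quad}
We have $Eq=0$, $E[\Gamma\mid\Pi]=0$, $\|\Gamma\|_4\le C\sqrt{\nu/n}$ and $\|S\|_4\le C\sqrt\nu$. Moreover,
\[
s_1^2=\frac\nu{45}-\frac\beta{60},\qquad s^2=\frac1{n+1}\left\{\frac{(n-1)\nu}{45}-\frac{n\beta}{60}\right\},\qquad \frac\nu{360}\le s^2\le s_1^2\le\frac\nu{45}.
\]
\end{lem}

\noindent\textbf{Proof of Lemmas \ref{quad} and \ref{mom}:}
As $\tr B=0$, we have $Eq=0$. The terms of $q$ belonging to different sets $\{i,j\}$ are uncorrelated, so $s_1^2=2(\nu-\beta)/90+\beta/180$.

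Let $G(y)=\sum B_{ij}\xi_i(y)\xi_j(y)$, so that $q=\int_0^1G$. Since $B\mathbf 1=0$, $G$ equals $G_k$ on the $k$th spacing of the $U_i$. The spacings may be written as $e_k/\sum_le_l$, where $e_0,\dots,e_n$ are independent standard exponentials, and they are independent of $\sum_le_l$. Therefore $E[q\mid\Pi]=S$ and $(\sum_le_l)\Gamma=\sum_k(e_k-1)(G_k-S)$. This gives
\[
E[\Gamma^2\mid\Pi]=\frac{\sum_k(G_k-S)^2}{(n+1)(n+2)},\qquad E[\Gamma^4\mid\Pi]\le\frac9{(n+1)^3}\sum_kG_k^4 .
\]
Also $(n+1)^{-1}\sum_kEG_k^p=\int_0^1EG(y)^p\,dy$. The moment inequality for quadratic forms in bounded independent centered variables (Whittle, 1960) gives $EG(y)^4\le C(\tr B^2)^2$. Both fourth moment bounds follow.

With $u=y(1-y)$ we have $EG(y)^2=2\nu u^2+\beta u(1-6u)$, whose integral is $\nu/15-\beta/30$. Hence $s_1^2=s^2+(\nu/15-\beta/30-s^2)/(n+2)$, which gives the formula for $s^2$. Zero row sums imply $\sum_{j\ne i}B_{ij}^2\ge B_{ii}^2/(n-1)$, so $n\beta\le(n-1)\nu$ and $s^2\ge\nu/360$.

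The formulas in Lemma \ref{mom} now follow from (\ref{S}), and they are immediate for $R=1$ and $R=n$. They give
\begin{equation}\label{def}
45(\sigma_0^2-\sigma^2)=\Big(1+\frac1n\Big)\Big(\frac{3H}4+\frac{R^2}{4n}-\frac Rn\Big)-\frac{R-1}n .
\end{equation}
Since $R^2/n\le H\le R$, the second bracket lies in $[0,H]$ and (\ref{def}) is at most $H$. For $R\ge2$ it is at least $3H/4+(R^2/4-2R+1)/n\ge3H/4-R^2/(2n)\ge H/4$. \qed

\medskip
The next lemma bounds the entries of functions of $B$. Define
\[
\omega_{ij}=(1-\theta)|A_{ij}|+\theta|(I-P)_{ij}|,\qquad d_i=\frac{1-\theta}{n(i)}+\theta\,1\{n(i)\ge2\},\qquad D=\sum_id_i^2 .
\]

\begin{lem}\label{wts}
If $|f(y)|\le|y|$ on $[-1,1]$, then $|f(B)_{ij}|\le\omega_{ij}$. Moreover,
\[
\omega_{ij}=\omega_{ji}\le d_i\le1,\qquad\sum_j\omega_{ij}\le2,\qquad\sum_j\omega_{ij}d_j\le6d_i,\qquad D\le8\nu/\nb .
\]
\end{lem}

\noindent\textbf{Proof of Lemma \ref{wts}:}
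The first claim follows from $f(B)=f(1-\theta)A+f(-\theta)(I-P)$, and the next two from the form of $A$ and $P$. Let $m\le2(n-R)$ be the number of $i$ with $n(i)\ge2$. Then
\[
\sum_jd_j=(1-\theta)R+\theta m\le4\nu\le4n\theta(1-\theta)\le4nd_i .
\]
Since $d_j$ is constant on classes and $\omega_{ij}\le1/n$ across classes, $\sum_j\omega_{ij}d_j\le2d_i+4d_i$. Finally, $D\le2(1-\theta)H+2\theta^2m\le4\nu/\nb+4\theta\nu\le8\nu/\nb$. \qed

\medskip
Let $\phi$ and $\psi$ be the characteristic functions of $Z=S/s$ and $Z_0$.

\begin{lem}\label{psi}
On $[0,\infty)$, $|\psi|$ is nonincreasing, $|\psi'(\tau)|\le\tau|\psi(\tau)|$, and
\[
|\psi(\tau)|\le|\psi(\tau)/\psi(\tau/2)|\le Ce^{-c\sqrt\tau}.
\]
Also $EZ_0^4\le C$, and the density $p$ of $Z_0$ satisfies $(1+|y|)p(y)\le C$. As $R\to\infty$, $yp(y)\to y\Phi'(y)$ uniformly.
\end{lem}

\noindent\textbf{Proof of Lemma \ref{psi}:}
With $y_j=180\lambda_j^2\tau^2/(R-1)$,
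\[
|\psi(\tau)|=\prod_j(1+y_j)^{-(R-1)/4},\qquad \frac{\psi'(\tau)}{\psi(\tau)}=-90\tau\sum_j\frac{\lambda_j^2}{1-2\ii\tau\lambda_j/\sigma_0}.
\]
Now $(R-1)\log\{(1+y_j)/(1+y_j/4)\}\ge c\min(1,(R-1)y_j)$, and $(R-1)y_j\ge1$ for at least $c\sqrt\tau-1$ indices $j$. This proves the bounds on $\psi$. The variable $Q_R$ is a sum of $R-1$ independent copies of $Q_2$, which gives the moment bound and $\psi'(\tau)\to-\tau e^{-\tau^2/2}$. Fourier inversion of $\psi$ and $\psi'$, with dominated convergence, gives the rest. \qed

\medskip
Say that $W$ has \emph{degree at most $k$} if it is a finite sum of bounded functions, each depending on at most $k$ of the $U_i$. Thus $q$ has degree at most two. Writing $|\Pi_i-\Pi_j|=\sum_k|1\{U_i\le U_k\}-1\{U_j\le U_k\}|$ shows that $S$ has degree at most three. So $\Gamma^2$ has degree at most six.

\begin{lem}\label{decay}
Let $W$ have degree at most six, let $0\le t\le\nb$, and put $x=t\sqrt\nu$. Then
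\[
|E[We^{\ii tS}]|\le C\|W\|_2\,e^{-c\sqrt x}.
\]
\end{lem}

\noindent\textbf{Proof of Lemma \ref{decay}:}
We replace $W$ by $E[W\mid\Pi]$, which is a sum of functions of at most six ranks. Let $\kappa$ be a small absolute constant, fixed in Case 1 below. We may assume that $x$ exceeds a large constant depending on $\kappa$. Put $\ell=\lfloor\kappa nx^{-1/2}\rfloor$ and $h=\ell/n$. Since $x\le1/\eps\le n$, we have $\kappa/2\le h\sqrt x\le\kappa$.

Starting at rank one, form $N=\lfloor n/(96\ell)\rfloor\ge c\sqrt x$ consecutive windows of $4\ell$ ranks. They lie among the first $n/24$ ranks. Each window has a middle part of $2\ell$ ranks and an outer part of $\ell$ ranks on each side. Reflecting the middle part and reflecting the outer part about the window's center generate a group of four elements.

Apply an independent uniform group element to each window. This preserves the law of $\Pi$. The order of two observations is unchanged unless they share a window. So, by (\ref{S}), given $\Pi$ we can write $e^{\ii tS}=\prod_{w\le N}f_w$, where $|f_w|=1$ and $f_w$ depends only on the element applied to window $w$. Let $V_w$ be the variance of $f_w$ given $\Pi$.

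Given $\Pi$, $W$ is a sum of functions of at most six group elements. In the Hoeffding decomposition of $\prod f_w$, the components of order at most six have total squared norm
\[
\sum_{|\mathcal I|\le6}\ \prod_{w\in\mathcal I}V_w\prod_{w\notin\mathcal I}(1-V_w)\le2^6\prod_w(1-V_w/2).
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{prod}
|E[We^{\ii tS}]|\le8\|W\|_2\Big\{E\prod_w(1-V_w/2)\Big\}^{1/2}.
\end{equation}

Let $\mathcal F_w$ record which observation has each rank in windows $1,\dots,w$. Then $V_w$ is $\mathcal F_w$-measurable. Write $E'$ for expectation given $\mathcal F_{w-1}$. Under $E'$, window $w$ is filled by sampling without replacement from the set $\mathcal P_w$ of remaining observations, whose size $n'$ is at least $23n/24$. Any $k$ given observations all fall in this window with probability at most $(5h)^k$.

We shall find events $\mathcal A_w\in\mathcal F_{w-1}$ such that
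\begin{equation}\label{goal}
P\Big(\bigcup_w\mathcal A_w^c\Big)\le Ce^{-cx},\qquad E'V_w\ge c\quad\text{on }\mathcal A_w .
\end{equation}
Successive conditioning then bounds the expectation in (\ref{prod}) by $Ce^{-cx}+(1-c/2)^N$, which proves the lemma.

Fix a window. For $a\le\ell$, let $i_a$ and $i_a'$ be the observations at distance $a-1/2$ to the left and right of its center. Let $(j_b,j_b')$, $b\le\ell$, be the corresponding left and right pairs in the outer part. For $i$ in the middle part, let $g_i$ be the sum of $P_{ij}$ over all $j$ to the right of the middle part, minus the sum over all $j$ to its left. Then $|g_i|\le1$, and $g_i=0$ if $n(i)=1$.

By (\ref{S}), reflecting the middle part changes $S$ by $\Delta_1$, and reflecting the outer part changes $\Delta_1$ by $\Delta_2$, where
\begin{gather*}
\Delta_1=\frac1{n+1}\sum_a(2a-1)(g_{i_a}-g_{i_a'}),\qquad \Delta_2=\frac2{n+1}\sum_{a,b}(2a-1)L_{ab},\\
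L_{ab}=P_{i_aj_b}-P_{i_aj_b'}-P_{i_a'j_b}+P_{i_a'j_b'}.
\end{gather*}
For $k=1,2$, the quantity $|e^{\ii t\Delta_k}-1|$ is at most the sum of the distances of the four values of $f_w$ from their mean. This sum is at most $4\sqrt{V_w}$. Hence
\begin{equation}\label{cos}
V_w\ge(1-\cos t\Delta_k)/8,\qquad k=1,2 .
\end{equation}
Number the classes so that class 1 is the largest, and put $\nu_0=\sum_{r\ge2}(1-1/n_r)$.

\smallskip
\emph{Case 1: $\nu_0\ge\nu/4$.} For a set $\mathcal P$ containing $n_r'$ members of class $r$, let
\[
\Xi(\mathcal P)=\sum_{r\ge2}n_r'(n_r'-1)/n_r^2 .
\]
Put $\mathcal A_w=\{\Xi(\mathcal P_w)\ge\nu_0/8\}$. As $\Xi$ is increasing, $\bigcup_w\mathcal A_w^c=\mathcal A_N^c$. Let $\mathcal B$ contain each observation independently with probability $1/2$. Since $P(|\mathcal B|\le|\mathcal P_N|)\ge1/2$, monotonicity gives $P(\mathcal A_N^c)\le2P(\Xi(\mathcal B)<\nu_0/8)$.

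Now $E\Xi(\mathcal B)=\nu_0/4$, and adding or removing observation $i$ changes $\Xi$ by at most $2d_i$. The bounded differences inequality (McDiarmid, 1989) gives
\[
P(\mathcal A_N^c)\le2\exp\{-2(\nu_0/8)^2/(4D)\}\le2e^{-c\nu\nb}\le2e^{-cx},
\]
because $x\le\nb\sqrt\nu\le\sqrt2\,\nu\nb$.

The conditional law of the window is invariant under exchanging $i_a$ with $i_a'$, or $j_b$ with $j_b'$, for any single $a$ or $b$. So $\Delta_2$ has the law of the same sum with $L_{ab}$ multiplied by $\epsilon_a\epsilon_b'$, for independent random signs $\epsilon_a,\epsilon_b'$.

If $i_1,j_1$ lie in class $r\ge2$ and $i_1',j_1'$ lie outside it, then $L_{11}\ge1/n_r$. At least $11n/24$ members of $\mathcal P_w$ lie outside that class. Thus $E'L_{11}^2\ge c\,\Xi(\mathcal P_w)/n^2$, and
\[
E'\Delta_2^2\ge c\,\ell^4n^{-2}E'L_{11}^2\ge ch^4\nu\quad\text{on }\mathcal A_w .
\]
We may replace $P$ by $B$ in $L_{ab}$. The inequality $E(\sum c_{ab}\epsilon_a\epsilon_b')^4\le9(\sum c_{ab}^2)^2$ then gives
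\[
E'\Delta_2^4\le Ch^4E'\Big(\sum_{i\ne j\text{ in window}}B_{ij}^2\Big)^2\le Ch^4(h^4\nu^2+h^2D).
\]
Here disjoint pairs contribute $h^4\nu^2$. Overlapping pairs contribute $h^2\sum_i(\sum_jB_{ij}^2)^2\le4h^2D$.

Consequently $t^2E'\Delta_2^2\ge c\kappa^4$ on $\mathcal A_w$, and $t^4E'\Delta_2^4\le C\{\kappa^8+\kappa^6x/(\nu\nb)\}\le C\kappa^6$. These constants do not depend on $\kappa$. For $\kappa$ small enough, (\ref{cos}) and $1-\cos y\ge y^2/2-y^4/24$ give (\ref{goal}).

\smallskip
\emph{Case 2: $\nu_0<\nu/4$.} Call observation $i$ a singleton if $n(i)=1$. Let $m_1$ be the number of singletons, and $m=n-m_1$. At most $1+2\nu_0$ classes have size two or more. Hence $m_1\ge(R-1)/2\ge\max(\nu/2,R/4)$ and $t\le\nb\le4$. Also $m\ge n-R\ge\nu\ge x^2/16$.

Let $\mathcal A_w$ be the event that windows $1,\dots,w-1$ contain at most $m_1/12$ singletons and at most $m/12$ other observations. The hypergeometric tail bound of Hoeffding (1963), applied to the first $n/24$ ranks, gives
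\[
P\Big(\bigcup_w\mathcal A_w^c\Big)\le e^{-2m/24^2}+e^{-2m_1/24^2}\le2e^{-cx}.
\]

Condition further on the outer part and on the unordered pairs $\{i_a,i_a'\}$. This fixes the $g_i$, and $t\Delta_1$ becomes a sum of independent random signs with coefficients at most $16h\le1$ in absolute value. Since $0\le\cos y\le e^{-y^2/2}$ for $|y|\le1$,
\begin{equation}\label{ups}
E'(1-\cos t\Delta_1)\ge E'\big(1-e^{-ct^2h^2\Upsilon}\big),\qquad \Upsilon=\sum_{a>\ell/2}g_{i_a}^2\,1\{n(i_a')=1\}.
\end{equation}
Put $y=hmm_1/n$. Then $y\ge h\nu/4\ge1$ and $t^2h^2y\ge x^2h^3/4\ge1$. The variable $\Upsilon$ is at most the number of $a$ with $n(i_a)\ge2$ and $n(i_a')=1$. Each such event has conditional probability at most $Cmm_1/n^2$, and any two of them have probability at most $C(mm_1/n^2)^2$. So $E'\Upsilon^2\le Cy^2$.

For a lower bound, let $k_r$ members of class $r$ lie in earlier windows. Given the identities of $i_a$, in class $r$, and of the singleton $i_a'$, the expected number of other members of class $r$ in the window is at most $5hn_r$. So the conditional mean of $g_{i_a}$ is at least $(n_r-1-2k_r)/n_r-10h$. On $\mathcal A_w$,
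\[
\sum_{r:\,n_r\ge2}(n_r-k_r)\Big(\frac{n_r-1-2k_r}{n_r}-10h\Big)\ge\sum_{r:\,n_r\ge2}(n_r-1-3k_r)-10hm\ge\frac m8 .
\]
Hence $E'[g_{i_a}1\{n(i_a')=1\}]\ge cmm_1/n^2$. The variable in brackets is nonzero with probability at most $Cmm_1/n^2$, so the Cauchy--Schwarz inequality gives $E'\Upsilon\ge cy$. By the Paley--Zygmund inequality, $\Upsilon\ge cy$ with conditional probability at least $c$. Now (\ref{cos}) and (\ref{ups}) give (\ref{goal}). \qed

\begin{lem}\label{cf}
For $0\le\tau\le\nb s$,
\[
|\phi(\tau)-\psi(\tau)|\le C\eps\tau^3\left\{e^{-c\sqrt\tau}+(1+\tau)^C\eps^{1/4}\right\}.
\]
\end{lem}

\noindent\textbf{Proof of Lemma \ref{cf}:}
Fix $0\le t\le\nb$, and put $z=\ii t$, $x=t\sqrt\nu$ and $\Theta=e^{zq(\xi)}$. Write $O_*(y)$ for a quantity bounded in modulus by
\[
Cy(1+x)^C\big(e^{-c\sqrt x}+x\eps^{1/4}\big).
\]
As $t\le\sqrt2x$, powers of $1+t$ are absorbed in this notation.

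\smallskip
\emph{Step 1: basic bounds.} Complexify $\mathcal H$ and extend $\ip\cdot\cdot$ bilinearly. Let $B$ and $\Lambda$ act on $\mathcal H^n$ as $B\otimes I$ and $I\otimes\Lambda$. Define
\[
\mathcal G=(I-2zB\Lambda)^{-1},\qquad M=\mathcal GB,\qquad \widetilde M=\mathcal GM,\qquad \eta=B\xi,\qquad \zeta=M\xi .
\]
The blocks of these operators are diagonal in the eigenbasis of $\Lambda$, and $|1-2z\lambda_jy|\ge1$ for real $y$. So Lemma \ref{wts} gives, in operator norm,
\begin{equation}\label{M}
\|M_{ij}\|\le\omega_{ij},\qquad\|\widetilde M_{ij}\|\le\omega_{ij},\qquad\|M_{ii}-B_{ii}I\|\le td_i .
\end{equation}

For $u\in[0,1]$, let $\xi^{i,u}$ be $\xi$ with $\xi_i$ replaced by $u\xi_i$. At $\xi$ and at every $\xi^{i,u}$, the vectors $\eta_j$ and $\zeta_j$ are sums of independent centered terms of norm at most $\omega_{jk}$. By the Marcinkiewicz--Zygmund inequality in Hilbert space, their $L^p$ norms are at most $C_p(\sum_k\omega_{jk}^2)^{1/2}\le C_p\sqrt{2d_j}$.

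It follows that $\|q(\xi^{i,u})-S\|_2\le C(\sqrt{d_i}+\sqrt{\nu/n})\le C\sqrt\nu\,\eps^{1/4}$. Here we used $d_i^2/\nu^2\le8/(\nu\nb)\le C\eps$ and $1/n\le\eps$. Lemma \ref{decay} now yields, for $W$ of degree at most six,
\begin{equation}\label{W}
E[W\,\Theta(\xi^{i,u})]=O_*(\|W\|_2).
\end{equation}
All polynomials to which (\ref{W}) is applied below have degree at most six.

For fixed $i$, let $\partial_a$ be the derivative in $\xi_i$ in a direction $a$ with $\|a\|\le1$. Then $\partial_aq=2\ip a{\eta_i}$ and $\partial_a\partial_bq=2B_{ii}\ip ab$. For $k\le4$, a $k$th derivative of $\Theta$ is therefore $\Theta$ times a polynomial whose $L^p$ norm is at most
\begin{equation}\label{der}
C_p\,t^{\lceil k/2\rceil}(1+t)^kd_i^{k/2}.
\end{equation}

\smallskip
\emph{Step 2: integration by parts.} Let $a,b$ be independent copies of $\xi_1$, independent of $\xi$. Let $f$ be an $\mathcal H$-valued polynomial in $\xi$ multiplied by $\Theta$, and put $\mathcal S_if=E\ip{\xi_i}f-E\ip a{\partial_af}$. Then
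\begin{align}
\mathcal S_if&=\mathcal R_{i,2}(f),\label{e2}\\
\mathcal S_if&=\tfrac12E\ip a{\partial_a^2f}+E\ip a{(\tfrac16\partial_a^3-\tfrac12\partial_a\partial_b^2)f}+\mathcal R_{i,4}(f).\label{e4}
\end{align}
Here $\mathcal R_{i,k}(f)$ is a combination, with bounded total weight, of averages over $u$ of terms
\[
E\ip{a_0}{\partial_{a_1}\cdots\partial_{a_k}f(\xi^{i,u})},\qquad a_0,\dots,a_k\in\{a,b,\xi_i\}.
\]
To check these identities, expand every term about $\xi_i=0$ with integral remainder, and use $E\xi_i=0$. The terms involving fewer than $k$ derivatives of $f$ agree on the two sides.

For a polynomial field $v=(v_i)_{i\le n}$, let $\dv v=\sum_iE_a\ip a{\partial_av_i}$, where the $i$th derivative is taken in $\xi_i$. Since $\partial_a\Theta=2z\ip a{\eta_i}\Theta$,
\begin{equation}\label{stein}
E[\ip\xi{\mathcal G^{-1}v}\Theta]=E[(\dv v)\Theta]+\sum_i\mathcal S_i(v_i\Theta).
\end{equation}

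\smallskip
\emph{Step 3: linear and cubic forms.} Let $w$ be deterministic with $\|w_i\|\le Cd_i$. Take $v=\mathcal Gw=w+2z\Lambda Mw$. Then $\dv v=0$, and $\|v_i\|\le C(1+t)d_i$ by Lemma \ref{wts}. From (\ref{W}), (\ref{der}), (\ref{e2}) and (\ref{stein}),
\begin{equation}\label{lin}
E[\ip\xi w\Theta]=O_*(tD).
\end{equation}

Next fix a real $e\in\mathcal H$ with $\|e\|\le1$, and take $v_i=\sum_j\widetilde M_{ij}e\,\ip e{\eta_j}^2$. Then
\[
\ip\xi{\mathcal G^{-1}v}=\mathcal C_e:=\sum_j\ip e{\zeta_j}\ip e{\eta_j}^2 .
\]
By Lemma \ref{wts}, the $L^p$ norms of $v_i$ and of its first two derivatives in $\xi_i$ are at most $C_p$ times
\[
\sum_j\omega_{ij}d_j\le Cd_i,\qquad\sum_j\omega_{ij}^2\sqrt{d_j}\le Cd_i^{3/2},\qquad\sum_j\omega_{ij}^3\le Cd_i^2,
\]
respectively. Thus (\ref{e2}) gives $\mathcal S_i(v_i\Theta)=O_*(d_i^2)$.

Further, $\dv v=\sum_jc_j\ip e{\eta_j}$, where $c_j=2\sum_iB_{ij}\ip{\Lambda e}{\widetilde M_{ij}e}$ satisfies $|c_j|\le Cd_j$. This equals $\ip\xi w$ with $w_i=\sum_jB_{ij}c_je$, so (\ref{lin}) applies to it. Hence
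\begin{equation}\label{cub}
E[\mathcal C_e\Theta]=O_*(D).
\end{equation}

\smallskip
\emph{Step 4: the quadratic form.} Take $v=\zeta$ in (\ref{stein}). Then $\ip\xi{\mathcal G^{-1}v}=q$ and $\dv v=\tr(\Lambda M)$. We apply (\ref{e4}) to $f=\zeta_i\Theta$, noting that $\partial_a\zeta_i=M_{ii}a$.

For fixed $a$, the second derivative terms sum to
\[
z\sum_i\left\{2\ip a{M_{ii}a}\ip a{\eta_i}+B_{ii}\|a\|^2\ip a{\zeta_i}\right\}\Theta+2z^2\mathcal C_a\Theta .
\]
The sum over $i$ is a linear form of the type in (\ref{lin}). By (\ref{lin}) and (\ref{cub}), the expectation of the whole expression is $O_*(t^2D)$. By (\ref{M}), (\ref{W}) and (\ref{der}), we also have $\mathcal R_{i,4}(\zeta_i\Theta)=O_*(t^2d_i^2)$.

In $\partial_{a_1}\partial_{a_2}\partial_{a_3}(\zeta_i\Theta)$, the only terms without a factor $z^2$ are $2zB_{ii}M_{ii}a_1\ip{a_2}{a_3}\Theta$ and its two cyclic permutations. The other terms contribute $O_*(t^2d_i^2)$. So does the replacement of $M_{ii}$ by $B_{ii}I$, by (\ref{M}). What remains of the third derivative term in (\ref{e4}) is
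\[
zB_{ii}^2\,E\left[\|a\|^4-\|a\|^2\|b\|^2-2\ip ab^2\right]E\Theta=zB_{ii}^2\Big(\frac1{180}-\frac2{90}\Big)E\Theta=-\frac{zB_{ii}^2}{60}E\Theta .
\]
We have proved that
\begin{equation}\label{ode}
E[q\Theta]=\left\{\tr(\Lambda M)-z\beta/60\right\}E\Theta+O_*(t^2\nu/\nb).
\end{equation}

\smallskip
\emph{Step 5: comparison of $q$ with $Z_0$.} For real $y$ let $k(y)=\sum_j4(y\lambda_j)^3/(1-2zy\lambda_j)$. Then $|k(y)|\le C|y|^3$ and $|k'(y)|\le Cy^2$. The spectrum of $B$ gives
\[
\tr(\Lambda M)-z\beta/60=zs_1^2+z^2\{(R-1)k(1-\theta)+(n-R)k(-\theta)\}.
\]
Put $\gamma=s_1/\sigma_0$, so that $\gamma^2=1-\theta-3\beta/(4(R-1))$. The logarithmic derivative in $z$ of $Ee^{zs_1Z_0}=Ee^{z\gamma(Q_R-\mu_0)}$ is $zs_1^2+z^2(R-1)k(\gamma)$.

We have $\max(1-\theta,\gamma)^2\le1-\theta$ and $|1-\theta-\gamma|\le\theta+1-\gamma^2\le4/\nb$. So the two expressions differ by at most
\[
Ct^2\{(R-1)(1-\theta)/\nb+(n-R)\theta^3\}\le Ct^2\nu/\nb .
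\]
Let $\phi_1(\tau)=Ee^{\ii\tau q/s_1}$. As $s_1^2$ is of order $\nu$, (\ref{ode}) and (\ref{W}) give, for $0\le\tau\le\nb s_1$,
\[
\Big|\phi_1'(\tau)-\frac{\psi'(\tau)}{\psi(\tau)}\phi_1(\tau)\Big|\le\rho(\tau):=C\eps\tau^2\left\{e^{-c\sqrt\tau}+(1+\tau)^C\eps^{1/4}\right\}.
\]
Hence $|\phi_1(\tau)-\psi(\tau)|\le\int_0^\tau|\psi(\tau)/\psi(u)|\rho(u)\,du$. By Lemma \ref{psi}, the ratio is at most $Ce^{-c\sqrt\tau}$ for $u\le\tau/2$, and at most one otherwise. This proves the bound of the lemma for $\phi_1$, on $[0,\nb s_1]$.

\smallskip
\emph{Step 6: return to the ranks.} Let $\tau=ts$ and $\tau_1=ts_1$. Then $\tau_1^2-\tau^2=t^2E\Gamma^2\le C\tau^2/n$. Expand $e^{\ii t\Gamma}$ to second order in $\phi_1(\tau_1)=E[e^{\ii tS}e^{\ii t\Gamma}]$. The linear term vanishes because $E[\Gamma\mid\Pi]=0$. Therefore
\[
\phi(\tau)-\psi(\tau)=\{\phi_1(\tau_1)-\psi(\tau_1)\}+\Big\{\psi(\tau_1)-\psi(\tau)+\frac{t^2}2E[\Gamma^2e^{\ii tS}]\Big\}+O(\tau^3n^{-3/2}).
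\]
The first brace is bounded by Step 5. For $\tau\ge1$, Lemmas \ref{quad}, \ref{psi} and \ref{decay} bound the second by $Cn^{-1}\tau^2e^{-c\sqrt\tau}$. For $\tau\le1$, use $\psi'(u)=-u+O(u^2)$ and $E[\Gamma^2e^{\ii tS}]=E\Gamma^2+O(ts\|\Gamma\|_4^2)$. The terms $t^2E\Gamma^2/2$ cancel, and the second brace is $O(\tau^3/n)$. Since $1/n\le\eps$, the lemma follows. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{t1}:}
Let $L=\nb s$, which is of order $1/\eps$. The density of $Z_0$ is bounded, so Esseen's smoothing inequality (Feller, 1971, Chapter XVI) gives
\[
\dk(Z,Z_0)\le C\int_0^L\frac{|\phi(\tau)-\psi(\tau)|}\tau\,d\tau+\frac CL .
\]
For a small absolute $c_0>0$, Lemma \ref{cf} bounds the integral over $\tau\le\eps^{-c_0}$ by $C\eps$. For larger $\tau\le L$, Lemma \ref{psi} and Lemma \ref{decay} with $W=1$ give $|\phi(\tau)|+|\psi(\tau)|\le Ce^{-c\sqrt\tau}$. This part is also at most $C\eps$. Finally $\nu\ge\min(R,n-R)/4$ by (\ref{basic}). \qed

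\medskip
\noindent\textbf{Proof of Theorem \ref{t2}:}
If $R=n$ or $n<10$, then $T_n$ has an atom of mass at least $1/9!$ and $1\le\nb<10$, so both bounds hold. Otherwise write $(T_n-\mu_0)/\sigma_0=aZ+b$, where $a=\sigma/\sigma_0$ and $b=\sqrt{45(R-1)}/(6n)$. By Lemma \ref{mom} and (\ref{basic}),
\begin{equation}\label{ab}
\frac1{4\nb}\le1-a^2\le\frac2{\nb},\qquad b\le\frac2{\nb\sqrt R},\qquad b^2\le\frac5{4n\nb}\le\frac1{8\nb}.
\end{equation}

The upper bound is trivial for $\nb<4$. For $\nb\ge4$ we have $a^2\ge1/2$ and $R\le n/4$. Theorem \ref{t1} and the bounded density of $Z_0$ give
\begin{equation}\label{scale}
\dk(aZ+b,\,aZ_0)\le C/(\nb\sqrt R).
\end{equation}
Moreover,
\[
P(aZ_0\le y)-P(Z_0\le y)=\int_a^1\frac yu\,p\Big(\frac yu\Big)\frac{du}u .
\]
By Lemma \ref{psi}, the supremum of the modulus is at most $C(1-a)$, which proves the upper bound. When $R,\nb\to\infty$, the supremum is $(1+o(1))(1-a)/\sqrt{2\pi e}$. In that case (\ref{def}) gives $1-a=(1+o(1))(3/\nb+R/n)/8$, and (\ref{scale}) is $o(1/\nb)$. The asymptotic formula follows.

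For the lower bound, let $|\tau|\le1/30$, so that $|\tau|\le\nb s$. By Lemma \ref{cf}, replacing $Z$ by $Z_0$ changes $E\cos\tau(aZ+b)$ by at most $C|\tau|^3/\nb$. The derivative of $\cos y-1+y^2/2$ is bounded in modulus by $y^2/2$. Together with (\ref{ab}) and $EZ_0^4\le C$, this gives
\[
E\cos\tau(aZ+b)-E\cos\tau Z_0\ge\frac{\tau^2}2(1-a^2-b^2)-\frac{C|\tau|^3}{\nb}\ge\frac{\tau^2}{16\nb}-\frac{C|\tau|^3}{\nb}.
\]
Average this over $\tau$ with the triangular density on $[-\delta,\delta]$, for a small absolute $\delta$. We obtain $Ef(aZ+b)-Ef(Z_0)\ge c/\nb$, where $f(y)=\{\sin(\delta y/2)/(\delta y/2)\}^2$. Since $f$ has finite total variation, integration by parts bounds the left side by $C\dk(T_n,Q_R)$. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{t3}:}
The variable $Z_0$ is a standardized sum of $R-1$ independent copies of $Q_2$, which has a density and a positive third cumulant. The Berry--Esseen theorem and the one-term Edgeworth expansion (Feller, 1971, Chapter XVI) give
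\[
\dk(Z_0,\mathcal N)\le C/\sqrt R,\qquad P(Z_0\le0)\ge\tfrac12+c/\sqrt R\quad\text{for large }R .
\]
Both upper bounds now follow from Theorems \ref{t1} and \ref{t2}.

Let $d$ be the distance in part (i). Theorem \ref{t2} gives
\begin{equation}\label{dlow}
d\ge c/\nb-C/\sqrt R .
\end{equation}
By (\ref{scale}) at the point zero, $d\ge c/\sqrt R$ when $\nb\ge N_0$ and $R\ge R_0$, for suitable constants $N_0$ and $R_0$. After enlarging $R_0$, (\ref{dlow}) gives $d\ge c$ when $\nb<N_0$ and $R\ge R_0$. When $R<R_0$, the inequality $T_n\ge0$ gives $d\ge\Phi(-\mu_0/\sigma_0)\ge c$. So $d\ge c/\sqrt R$ in all cases, and then (\ref{dlow}) gives $d\ge c/\nb$.

For necessity in part (ii), note that $0\le v_k'Av_k\le v_k'Jv_k$. Therefore $-R/3\le T_n-\mu\le(n-R)/3$. Also $\sigma\ge c$ by Lemma \ref{quad}. If $R$ or $n-R$ is bounded along a subsequence, then $Z$ is bounded on one side along it and cannot have a normal limit. \qed

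\medskip
\noindent\textbf{Proof of Theorem \ref{t4}:}
Now let $n_r$, $r\le K$, be the binomial class counts, with $H$ summed over the nonempty classes. Let $\mathcal E=K-R$, so that $E\mathcal E=\sum_r(1-p_r)^n$. For a binomial count,
\[
\frac1{1+np_r}\le E\frac1{1+n_r}=\frac{1-(1-p_r)^{n+1}}{(n+1)p_r}\le\frac2{1+np_r}.
\]
Consequently
\begin{equation}\label{EH}
\tfrac14EH\le\sum_r\frac1{1+np_r}\le EH+E\mathcal E .
\end{equation}

Condition on the labels, and suppose that $\mathcal E<K/2$. The law of $Q_K$ is that of $Q_R$ plus an independent nonnegative variable of mean $\mathcal E/6$. The density of $Q_R$ is at most $C/\sqrt K$. So Theorem \ref{t2} bounds the conditional distance between $T_n$ and $Q_K$ by $C(H/K+\mathcal E/\sqrt K)$. This bound is trivial when $\mathcal E\ge K/2$. Averaging gives $\dk(T_n,Q_K)\le C\delta_n$.

Conversely, suppose that $\dk(T_n,Q_K)\to0$, and let $W$ be the left side of (\ref{CZ}). Write $W=W_1+W_2$, where $W_1$ is the conditional mean given the labels. By Lemmas \ref{mom} and \ref{quad},
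\[
W_1=-\frac{\sqrt{45}\,\mathcal E}{6\sqrt{K-1}}+O(n^{-1/2}),\qquad EW_2^4\le C,\qquad EW_2^2=\frac{45E\sigma^2}{K-1}\le1-\frac{EH}{4(K-1)} .
\]
Since $W$ is tight, so is $\mathcal E/\sqrt K$. The events that different classes are empty are negatively correlated, so $\Var\mathcal E\le E\mathcal E$. Chebyshev's inequality then gives $E\mathcal E=O(\sqrt K)$.

Along a subsequence with $K\to\infty$ we therefore have $\Var(\mathcal E/\sqrt K)\to0$. Along one with bounded $K$, the ratio $\mathcal E/\sqrt K$ is bounded. Hence $W^2$ is uniformly integrable. The standardized $Q_K$ has a bounded fourth moment, so $EW\to0$ and $EW^2\to1$.

The first limit gives $E\mathcal E=o(\sqrt K)$, and hence $EW_1^2\to0$. The second then gives $EH=o(K)$. By (\ref{EH}), $\delta_n\to0$.

Finally, if $K\to\infty$, the standardized $Q_K$ tends to $\mathcal N$ in Kolmogorov distance. So (\ref{CZ}) is equivalent to $\dk(T_n,Q_K)\to0$. \qed

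\bigskip
\noindent{\large\bf References}
\begin{description}\small
\item {\sc Anderson, T. W.} (1962). On the distribution of the two-sample Cram\'er--von Mises criterion. {\it Ann. Math. Statist.} {\bf33} 1148--1159.
\item {\sc Barbour, A. D.} (1986). Asymptotic expansions based on smooth functions in the central limit theorem. {\it Probab. Theory Related Fields} {\bf72} 289--303.
\item {\sc Bentkus, V.} and {\sc G\"otze, F.} (1999). Optimal bounds in non-Gaussian limit theorems for $U$-statistics. {\it Ann. Probab.} {\bf27} 454--521.
\item {\sc Bentkus, V.} and {\sc Zitikis, R.} (1988). Remark on the Cram\'er--von Mises--Smirnov criterion. {\it Lithuanian Math. J.} {\bf28} 8--13.
\item {\sc Cui, H., Li, R.} and {\sc Zhong, W.} (2015). Model-free feature screening for ultrahigh dimensional discriminant analysis. {\it J. Amer. Statist. Assoc.} {\bf110} 630--641.
\item {\sc Cui, H.} and {\sc Zhong, W.} (2018). A distribution-free test of independence and its application to variable selection. arXiv:1801.10559.
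\item {\sc Feller, W.} (1971). {\it An Introduction to Probability Theory and Its Applications,} Vol. II, 2nd ed. Wiley, New York.
\item {\sc Gaunt, R. E., Pickett, A.} and {\sc Reinert, G.} (2017). Chi-square approximation by Stein's method with application to Pearson's statistic. {\it Ann. Appl. Probab.} {\bf27} 720--756.
\item {\sc Gaunt, R. E.} and {\sc Reinert, G.} (2021). Bounds for the chi-square approximation of Friedman's statistic by Stein's method. arXiv:2111.00949.
\item {\sc G\"otze, F.} (1979). Asymptotic expansions for bivariate von Mises functionals. {\it Z. Wahrsch. Verw. Gebiete} {\bf50} 333--355.
\item {\sc Hoeffding, W.} (1963). Probability inequalities for sums of bounded random variables. {\it J. Amer. Statist. Assoc.} {\bf58} 13--30.
\item {\sc Khorunzhy, A. M., Khoruzhenko, B. A.} and {\sc Pastur, L. A.} (1996). Asymptotic properties of large random matrices with independent entries. {\it J. Math. Phys.} {\bf37} 5033--5060.
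\item {\sc Kiefer, J.} (1959). $K$-sample analogues of the Kolmogorov--Smirnov and Cram\'er--v. Mises tests. {\it Ann. Math. Statist.} {\bf30} 420--447.
\item {\sc Liu, C., Liu, S.-H., Shao, Q.-M., Shi, H.} and {\sc Xu, J.-Y.} (2026). Berry--Esseen bounds for degenerate $U$-statistics. arXiv:2612.30656.
\item {\sc Liu, S.-H., Shao, Q.-M.} and {\sc Xu, J.-Y.} (2026). Cram\'er-type moderate deviation for double index permutation statistics. arXiv:2603.25459.
\item {\sc McDiarmid, C.} (1989). On the method of bounded differences. In {\it Surveys in Combinatorics} 148--188. Cambridge Univ. Press.
\item {\sc Scholz, F. W.} and {\sc Stephens, M. A.} (1987). $K$-sample Anderson--Darling tests. {\it J. Amer. Statist. Assoc.} {\bf82} 918--924.
\item {\sc Tikhomirov, A. N.} (1980). On the convergence rate in the central limit theorem for weakly dependent random variables. {\it Theory Probab. Appl.} {\bf25} 790--809.
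\item {\sc Whittle, P.} (1960). Bounds for the moments of linear and quadratic forms in independent variables. {\it Theory Probab. Appl.} {\bf5} 302--305.
\item {\sc Yin, C.} (2026). A modified dependence measure related to Chatterjee's rank correlation: theoretical properties and asymptotic analysis. arXiv:2608.07844.
\item {\sc Zhang, Y., Chen, C.} and {\sc Zhu, L.} (2022). Sliced independence test. {\it Statist. Sinica} {\bf32} 2477--2496.
\item {\sc Zhao, L., Bai, Z., Chao, C.-C.} and {\sc Liang, W.-Q.} (1997). Error bound in a central limit theorem of double-indexed permutation statistics. {\it Ann. Statist.} {\bf25} 2210--2227.
\end{description}

\end{document}
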